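\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\fg}{\mathfrak{g}}

\title{Curvature Barriers to the Invariance of the Natural Gradient Method in Overparametrised Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
With a finite step size the natural gradient method depends on the parametrisation, whereas gradient descent along geodesics of the model does not. We ask how closely the former can be made to follow the latter by choosing the parametrisation, using arbitrarily many parameters and the Moore--Penrose inverse of the Gram matrix. From a given starting point, agreement to third order in the step size is possible exactly when the sectional curvature form is a sum of squares. The least number of redundant parameters then equals the least number of squares. This rules out third order for Gaussian models with the Fisher--Rao metric. On the probability simplex every order $k$ is attainable, and it takes $\Theta(k)$ parameters. If the agreement has to hold from every initial parameter, then on the simplex one redundant parameter raises the order from one to two, and no number of parameters raises it further.
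\end{abstract}

\section{Introduction}

The natural gradient method \cite{amari} moves the parameters of a model along a straight line whose direction represents the Riemannian gradient of the objective. Van Oostrum, M\"uller and Ay \cite{oma} showed that this representation survives overparametrisation. Wherever the parametrisation has full rank, the update direction is mapped to the Riemannian gradient, whichever generalised inverse of the Gram matrix is used. This is a statement of first order in the step size. They point out that finite steps do depend on the parametrisation, and regard this as a general feature of the method rather than one of overparametrised systems. In this paper we study how far their result can be extended to higher order. It turns out that the answer depends strongly on the number of parameters.

The usual invariant counterpart of the method follows geodesics instead of straight lines \cite{bonnabel}. Martens \cite{martens} bounds the effect of a reparametrisation on a finite step. Song, Song and Ermon \cite{song} measure invariance by the order of agreement with the geodesic method, and reach second order by adding a correction to the update. We keep their benchmark, but leave the update as it is and vary the parametrisation. Two known facts suggest that redundant parameters can help. The nearest point projection onto a submanifold matches geodesics to second order \cite{absil}. A Riemannian submersion maps horizontal geodesics to geodesics, and the factorisation of a covariance matrix is such a submersion for the Wasserstein metric \cite{takatsu}. We are not aware of earlier bounds on what a general parametrisation can achieve, or on the number of parameters it needs.

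We first determine the exact number of parameters needed for third order on an arbitrary model. The condition that appears is strongly non-negative curvature, which Bettiol and Mendes \cite{bm} showed to be inherited by the base of a Riemannian submersion. Our parametrisations need not be Riemannian submersions, even at a point, and we show that the condition is also sufficient. We then bound the error from below on negatively curved models, uniformly over all parametrisations. On non-flat symmetric models of non-negative curvature we show that the number of parameters has to grow linearly with the order, and that linear growth suffices. All these barriers concern the Moore--Penrose (MP) inverse. In contrast to the first order result of \cite{oma}, they disappear if the generalised inverse may be chosen freely.

\section{The order of a parametrisation}

We use the setting of \cite{oma}. A parametrisation is a smooth map $\phi$ from an open set $\Xi\subset\bR^d$ to a Riemannian manifold, and its image $\cM$ is the model. We fix $\xi_0\in\Xi$ such that $p=\phi(\xi_0)$ is non-singular, meaning that $\cM$ is an embedded submanifold near $p$. Our questions are local, so we replace $\cM$ by a neighbourhood of $p$ and treat $(\cM,g)$ as a Riemannian manifold of dimension $n$. We write $J_\xi=d\phi_\xi$ and call $\phi$ \emph{proper} at $\xi$ if $J_\xi$ maps onto $T_{\phi(\xi)}\cM$.

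Let $G_{ij}(\xi)=g(\partial_i\phi,\partial_j\phi)$ be the Gram matrix, $G^+$ its MP inverse, and $\nabla_\xi\cL$ the vector of partial derivatives of $\cL\circ\phi$. As in mini-batch training, we allow a different smooth objective $\cL_j$ in each step. The natural gradient method and the geodesic method with step size $\eta$ are
\begin{align}
\xi_j&=\xi_{j-1}-\eta\,G^+(\xi_{j-1})\nabla_{\xi_{j-1}}\cL_j,\\
p_j&=\exp_{p_{j-1}}\bigl(-\eta\grad_{p_{j-1}}\cL_j\bigr),\qquad p_0=p.
\end{align}

\begin{definition}[Order]\label{def:order}
The parametrisation $\phi$ has \emph{order $k$} at $\xi_0$ if for every $N$ and all objectives $\cL_1,\dots,\cL_N$,
\[
\dist\bigl(\phi(\xi_N),p_N\bigr)=O(\eta^{k+1})\qquad\text{as }\eta\to0.
\]
We denote by $d_k$ the least $d$ for which some parametrisation with $\phi(\xi_0)=p$ has order $k$ at $\xi_0$. If there is none, $d_k=\infty$.
\end{definition}

By \cite[Theorem 1]{oma}, $J_\xi G^+\nabla_\xi\cL$ is the orthogonal projection of $\grad\cL$ onto the image of $J_\xi$. If $\phi$ is not proper at $\xi_0$, the first step therefore has an error of exact order $\eta$ for some objective. We may thus restrict attention to proper parametrisations. For these, $G^+\nabla_\xi\cL=J_\xi^+\grad\cL$, where $J_\xi^+v$ is the preimage of $v$ of least Euclidean norm.

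\begin{definition}[Length of the curvature]
Let $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ be the curvature tensor of $\cM$, and $\kappa(X,Y)=g(R(X,Y)Y,X)$ for $X,Y\in T_p\cM$. The \emph{length} $\ell$ is the least $m\ge0$ such that
\[
\kappa(X,Y)=\omega_1(X,Y)^2+\dots+\omega_m(X,Y)^2
\]
for real bilinear forms $\omega_1,\dots,\omega_m$. If there is no such identity, $\ell=\infty$.
\end{definition}

Our first main result is the following.

\begin{theorem}\label{thm:third}
For every model and every non-singular point,
\[
d_1=d_2=n,\qquad d_3=n+\ell .
\]
\end{theorem}

Without overparametrisation, third order is thus possible only where the curvature vanishes. A single plane of negative curvature makes it impossible for any number of parameters. The condition $\ell<\infty$ is known as \emph{strongly non-negative curvature}. It is equivalent to non-negative sectional curvature for $n\le4$ and strictly stronger for $n\ge5$; see \cite{bkm}.

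The proof uses two lemmas. The first reduces Definition \ref{def:order} to the \emph{defect} of a single step,
\[
\delta(\xi,v)=\exp_{\phi(\xi)}^{-1}\bigl(\phi(\xi+J_\xi^+v)\bigr)-v,\qquad v\in T_{\phi(\xi)}\cM .
\]
Let $\delta_j(\xi)$ be its Taylor term of degree $j$ in $v$, so that $\delta_0=\delta_1=0$. Let $\Xi_N(\rho)$ be the set of parameters reached from $\xi_0$ by $N$ steps $\xi\mapsto\xi+J_\xi^+v$, each with $|v|\le\rho$. For a smooth function or tensor field $f$ near $\xi_0$ we write $f\in\cI^q$ if, for every $N$, we have $f=O(\rho^q)$ on $\Xi_N(\rho)$ as $\rho\to0$.

\begin{lemma}\label{lem:defect}
For $\phi$ proper at $\xi_0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\phi$ has order $k$ at $\xi_0$;
\item[(b)] for every $N$, $\delta(\xi,v)=O(\rho^{k+1})$ uniformly in $\xi\in\Xi_N(\rho)$ and $|v|\le\rho$;
\item[(c)] $\delta_j\in\cI^{k+1-j}$ for $2\le j\le k$.
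\end{enumerate}
Moreover, if $f\in\cI^q$ and $X$ is a vector field on $\cM$, then the derivative of $f$ along $J^+X$ lies in $\cI^{q-1}$.
\end{lemma}

\begin{proof}
Choose coordinates $x^1,\dots,x^n$ around $p$ and put $e_i=\grad x^i$. For $a=(a_1,\dots,a_N)\in(\bR^n)^N$ let $\xi(a)$ be the result of the $N$ steps with $v=\sum_i a_j^ie_i$, $j=1,\dots,N$. Both (b) and (c) say that, for every $N$, the smooth function
\[
\Delta(a,b)=\delta\Bigl(\xi(a),\sum\nolimits_i b^ie_i\Bigr)
\]
has vanishing Taylor polynomial of degree $k$ at the origin.

The maps $T_j(q)=\exp_q(-\eta\grad_q\cL_j)$ have derivative $I+O(\eta)$ in coordinates. The distance from $\phi(\xi_j)$ to $T_j(\phi(\xi_{j-1}))$ is comparable to the norm of $\delta(\xi_{j-1},-\eta\grad\cL_j)$. By the triangle inequality, (a) holds if and only if all these defects are $O(\eta^{k+1})$. Hence (b) implies (a). Conversely, apply (a) to $\cL_j=-\sum_ia_j^ix^i$ and $\cL_{N+1}=-\sum_ib^ix^i$. This gives $\Delta(\eta a,\eta b)=O(\eta^{k+1})$ for all $(a,b)$, so the Taylor polynomial vanishes.

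For the last claim, differentiate $f(\xi(a,b))=O(|(a,b)|^q)$ with respect to the last step $b$ at $b=0$.
\end{proof}

We call $\ker J_\xi$ the \emph{vertical} space and its orthogonal complement the \emph{horizontal} space. Let $P$ be the orthogonal projection onto the latter, $D$ the ordinary derivative on $\bR^d$, and $\tilde X=J^+X$. The Levi-Civita connection of $\cM$, pulled back by $\phi$, is again denoted by $\nabla$. Let $B=\nabla d\phi$ be the covariant Hessian of $\phi$, a symmetric bilinear map $\bR^d\times\bR^d\to T_{\phi(\xi)}\cM$. We define the following tensors, all of which depend on $\xi$:
\begin{align*}
h(X,Y)&=\langle\tilde X,\tilde Y\rangle, & A(X,Y)&=(D_{\tilde X}P)\tilde Y=(I-P)D_{\tilde X}\tilde Y,\\
\beta(X,Y)&=B(\tilde X,\tilde Y), & C(X)&=(\nabla_{\tilde X}B)(\tilde X,\tilde X),\\
E(X;Y,Z)&=(\nabla_{\tilde X}\beta)(Y,Z).
\end{align*}
The values of $A$ are vertical. The inner product $h$ need not be related to $g$. We also put
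\begin{align*}
R_A(X,Y,Z,W)={}&\langle A(Y,Z),A(X,W)\rangle-\langle A(X,Z),A(Y,W)\rangle\\
&-\langle A(X,Y)-A(Y,X),A(Z,W)\rangle .
\end{align*}
Equation \eqref{eq:curv} below is a version with error terms of the curvature equation for Riemannian \cite{oneill} and affine \cite{abe} submersions.

\begin{lemma}\label{lem:identities}
At every proper parameter, and for vertical $U$,
\begin{align}
\delta(\xi,v)&=\tfrac12\beta(v,v)+\tfrac16C(v)+O(|v|^4),\label{eq:taylor}\\
h\bigl(B(\tilde X,U),Y\bigr)&=\langle U,A(X,Y)\rangle,\label{eq:adjoint}\\
2B\bigl(\tilde X,A(X,X)\bigr)&=E(X;X,X)-C(X)+2\beta(\beta(X,X),X),\label{eq:cubic}\\
2|A(X,X)|^2&=h\bigl(E(X;X,X)-C(X)+2\beta(\beta(X,X),X),\,X\bigr).\label{eq:square}
\end{align}
At a proper parameter where $\beta=0$,
\begin{equation}\label{eq:curv}
h\bigl(R(X,Y)Z-E(X;Y,Z)+E(Y;X,Z),\,W\bigr)=R_A(X,Y,Z,W).
\end{equation}
\end{lemma}

\begin{proof}
The curve $c(t)=\phi(\xi+t\tilde v)$ satisfies $\nabla_t\dot c=\beta(v,v)$ and $\nabla_t^2\dot c=C(v)$ at $t=0$. In normal coordinates at $c(0)$ the Christoffel symbols satisfy $\Gamma=0$ and $(\partial_v\Gamma)(v,v)=0$ at the origin. These covariant derivatives are therefore the second and third ordinary derivatives of $c$, which gives \eqref{eq:taylor}.

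Extend $X,Y,Z$ to vector fields on $\cM$ and $U$ to a vertical field. Differentiating $JU=0$ gives $B(\tilde X,U)=-JD_{\tilde X}U$. Since $h(Jz,Y)=\langle z,\tilde Y\rangle$ for all $z\in\bR^d$, and $\langle U,\tilde Y\rangle=0$, we get
\[
h(B(\tilde X,U),Y)=-\langle D_{\tilde X}U,\tilde Y\rangle=\langle U,D_{\tilde X}\tilde Y\rangle ,
\]
which is \eqref{eq:adjoint}. Differentiating $J\tilde Y=Y$ gives
\[
D_{\tilde X}\tilde Y=J^+\bigl(\nabla_XY-\beta(X,Y)\bigr)+A(X,Y).
\]
The product rule for $\beta(Y,Z)=B(\tilde Y,\tilde Z)$ now yields
\begin{equation}\label{eq:E}
\begin{split}
E(X;Y,Z)={}&(\nabla_{\tilde X}B)(\tilde Y,\tilde Z)+B(A(X,Y),\tilde Z)+B(\tilde Y,A(X,Z))\\
&-\beta(\beta(X,Y),Z)-\beta(Y,\beta(X,Z)).
\end{split}
\end{equation}
Setting $X=Y=Z$ gives \eqref{eq:cubic}, and \eqref{eq:square} follows by \eqref{eq:adjoint}. As $\bR^d$ is flat, the Ricci identity reads
\[
(\nabla_{\tilde X}B)(\tilde Y,\tilde Z)-(\nabla_{\tilde Y}B)(\tilde X,\tilde Z)=R(X,Y)Z .
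\]
To obtain \eqref{eq:curv}, antisymmetrise \eqref{eq:E} in $X,Y$, pair with $W$ and use \eqref{eq:adjoint}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:third}]
Properness requires $d\ge n$. By Lemma \ref{lem:defect} and \eqref{eq:taylor}, order two means $\beta(\xi_0)=0$, and normal coordinates achieve this. Order three means $\beta\in\cI^2$ and $C\in\cI^1$. The points of $\Xi_N(\rho)$ differ from $\xi_0$ by a horizontal vector up to $O(\rho^2)$, so order three is equivalent to
\begin{equation}\label{eq:three}
\beta=0,\quad E=0,\quad C=0\qquad\text{at }\xi_0.
\end{equation}

\emph{Lower bound.} Assume \eqref{eq:three}. By \eqref{eq:square}, $A$ is skew-symmetric at $\xi_0$. By \eqref{eq:curv}, $h(R(X,Y)Z,W)$ is then skew in $Z,W$, and
\[
h(R(X,Y)Y,X)=3|A(X,Y)|^2 .
\]
It remains to pass from $h$ to $g$. Write $h=g(S\cdot,\cdot)$ with $S$ positive definite, and $\mathrm{Rm}(X,Y,Z,W)=g(R(X,Y)Z,W)$. Each $R(X,Y)$ is skew for both $g$ and $h$, and so commutes with $S$. Suppose that $\mathrm{Rm}(X,Y,Z,W)\ne0$ for four eigenvectors of $S$. Then $Z,W$ have the same eigenvalue, and by pair symmetry so do $X,Y$. These two eigenvalues coincide, since otherwise the other two terms of the first Bianchi identity would vanish. With $T=S^{1/4}$ it follows by multilinearity that
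\[
\mathrm{Rm}(TX,TY,TZ,TW)=\mathrm{Rm}(X,Y,Z,SW)=h(R(X,Y)Z,W).
\]
Thus $\kappa(X,Y)=3|A(T^{-1}X,T^{-1}Y)|^2$. The vertical space has dimension $d-n$, so $\ell\le d-n$.

\emph{Upper bound.} Let $\ell<\infty$ and write $\kappa=3|\Omega|^2$ with $\Omega\colon T_p\cM\times T_p\cM\to\bR^\ell$ bilinear. Since $\kappa(X,X)=0$, the map $\Omega$ is skew. Identify $T_p\cM$ isometrically with $\bR^n$ and define, near $\xi_0=(0,0)$,
\begin{equation}\label{eq:construction}
\phi(x,y)=\exp_p\bigl(x+\Omega(x,\cdot)^Ty\bigr),\qquad (x,y)\in\bR^n\times\bR^\ell .
\end{equation}
At $\xi_0$ we have $\tilde X=(X,0)$ and $h=g$. As $\phi(x,0)=\exp_px$, we also have $\beta=0$ and $C=0$ there. Further, $B((X,0),(0,U))=\Omega(X,\cdot)^TU$, so $A=\Omega$ by \eqref{eq:adjoint}.

The tensor $R_\Omega$ is skew in its first two and in its last two arguments. Its cyclic sum over $X,Y,Z$ is $(1+1-2)$ times that of $\langle\Omega(X,Y),\Omega(Z,W)\rangle$, and hence zero. So $R_\Omega$ is an algebraic curvature tensor with $R_\Omega(X,Y,Y,X)=3|\Omega(X,Y)|^2=\kappa(X,Y)$. Such a tensor is determined by its sectional curvatures, so $R_\Omega=\mathrm{Rm}$. By \eqref{eq:curv}, $E$ is symmetric in its first two arguments, and therefore in all three. By \eqref{eq:cubic}, $E(X;X,X)=0$. Hence $E=0$ and \eqref{eq:three} holds.
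\end{proof}

\section{Limits on the invariance of the natural gradient method}

Theorem \ref{thm:third} raises two questions. When third order is impossible, can the third order error at least be made small? When it is possible, what do higher orders cost? We treat them in turn.

\subsection{A uniform lower bound on negatively curved models}

\begin{theorem}\label{thm:negative}
Let $n\ge2$ and suppose that the scalar curvature at $p$ equals $n(n-1)\sigma$ with $\sigma<0$. For every parametrisation there are objectives $\cL_1,\cL_2$, with gradients of norm at most one at $p$, such that
\[
\liminf_{\eta\to0^+}\ \eta^{-3}\dist\bigl(\phi(\xi_2),p_2\bigr)\ge\frac{|\sigma|}{18}.
\]
\end{theorem}

The constant depends neither on the number of parameters nor on the conditioning of the Gram matrix.

\begin{proof}
If $\phi$ is not proper at $\xi_0$, or if $\beta(\xi_0)\ne0$, a suitable $\cL_1$ and $\cL_2=0$ make the limit infinite. Otherwise put $X=-\grad_p\cL_1$ and $Y=-\grad_p\cL_2$. In coordinates, $\beta(\xi_1)=\eta E(X;\cdot,\cdot)+O(\eta^2)$. Adding the defects \eqref{eq:taylor} of the two steps shows that the limit equals
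\[
\bigl|\tfrac16C(X)+\tfrac16C(Y)+\tfrac12E(X;Y,Y)\bigr| .
\]
Let $\varepsilon$ be its maximum over $|X|,|Y|\le1$. Taking $Y=0$, taking $Y=-X$, and averaging over $\pm Y$ give, in this order,
\[
|C(X)|\le6\varepsilon,\qquad|E(X;X,X)|\le2\varepsilon,\qquad|E(X;Y,Y)|\le4\varepsilon .
\]
By polarisation, $|E(X;Y,Z)|\le4\varepsilon$ for all unit vectors.

Now let $X,Y$ be $g$-orthonormal eigenvectors of $S$, where $h=g(S\cdot,\cdot)$, and let $X$ have the larger eigenvalue $\lambda$. For a unit vector $V$ in their span we have $|SV|\le\lambda$, so \eqref{eq:square} gives $|A(V,V)|^2\le4\varepsilon\lambda$. Put $a_\pm=\frac12(A(X,Y)\pm A(Y,X))$ and $V_\pm=(X\pm Y)/\sqrt2$. Then $2a_+=A(V_+,V_+)-A(V_-,V_-)$, and so $|a_+|^2\le4\varepsilon\lambda$. Consequently
\begin{align*}
R_A(X,Y,Y,X)&=\langle A(X,X),A(Y,Y)\rangle-|a_+|^2-2\langle a_+,a_-\rangle+3|a_-|^2\\
&\ge-4\varepsilon\lambda-\tfrac43|a_+|^2\ \ge\ -\tfrac{28}3\varepsilon\lambda .
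\end{align*}
By \eqref{eq:curv} the left-hand side is at most $\lambda(\kappa(X,Y)+8\varepsilon)$. Hence $\kappa(X,Y)\ge-\frac{52}{3}\varepsilon\ge-18\varepsilon$. Averaging over all pairs in an orthonormal eigenbasis of $S$ gives $\sigma\ge-18\varepsilon$.
\end{proof}

\subsubsection*{Example 1}

With the Fisher--Rao metric, the univariate Gaussian model has constant curvature $-1/2$, and the multivariate model has a plane of negative curvature at every point \cite{skovgaard}. No parametrisation of these models has order three. In the univariate case, every parametrisation makes an error of at least $(1/36-o(1))\eta^3$ in two suitable steps.

The situation is different for centred Gaussians with the Wasserstein metric. The map $W\mapsto WW^T$ from invertible matrices to covariance matrices is a Riemannian submersion \cite{takatsu}, so its defect vanishes and it has every order.

\subsection{Higher orders on non-negatively curved models}

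Suppose that $\cM$ is locally symmetric with non-negative sectional curvature. It is then locally isometric to a quotient $\sG/\sH$, where $\sG$ is a compact Lie group with a bi-invariant metric and $\sG\to\sG/\sH$ is a Riemannian submersion \cite{helgason}. Let $\nu$ be the largest rank of a Jacobi operator $R(\cdot,X)X$ at $p$. Unless $\cM$ is flat, $\nu\ge1$.

\begin{theorem}\label{thm:higher}
For such a model, every $k\ge1$ and $r=\lfloor(k-1)/2\rfloor$,
\[
n+r\nu\ \le\ d_k\ \le\ (r+1)\dim\sG .
\]
\end{theorem}

On a non-flat model of this kind, every order is therefore attained by some parametrisation, but no parametrisation attains all orders.

The lower bound comes from a factorisation that holds on any model. Let $\gamma$ be a unit speed geodesic with $\gamma(0)=p$, and fix a parallel orthonormal frame along it. Let $\Lambda(t,s)$ be the matrix, in this frame, of
\[
d(\exp_{\gamma(s)})_{(t-s)\dot\gamma(s)}\colon T_{\gamma(s)}\cM\to T_{\gamma(t)}\cM,
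\]
and let $\Lambda_{ij}$ be the coefficient of $t^is^j$ in its Taylor series at the origin. These matrices depend only on the geometry of the model.

\begin{lemma}\label{lem:factor}
Let $\cM$ be any model and $r\ge1$. If a parametrisation with $d$ parameters has order $2r+1$ at $\xi_0$, then there are $n\times d$ matrices $J_0,\dots,J_r$, with $J_0$ of rank $n$, such that
\[
\Lambda_{ij}=J_iJ_j^T(J_0J_0^T)^{-1},\qquad0\le i,j\le r .
\]
In particular, the block matrix $(\Lambda_{ij})_{0\le i,j\le r}$ has rank at most $d$, and $\tr\Lambda_{rr}\ge0$.
\end{lemma}

\begin{proof}
We use Fermi coordinates along $\gamma$, so that on $\gamma$ the coordinate frame is the given frame and the Christoffel symbols vanish. Put $z=J_{\xi_0}^+\dot\gamma(0)$, $\zeta(s)=\xi_0+sz$ and $c(s)=\phi(\zeta(s))$. Let $J(s)$ be the Jacobian matrix of $\phi$ at $\zeta(s)$ and $J_i$ its $i$-th Taylor coefficient. Lemma \ref{lem:defect} gives
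\[
c(s)=\gamma(s)+O(s^{2r+2}),\qquad\beta\in\cI^{2r},\qquad C,E\in\cI^{2r-1}.
\]

\emph{Step 1: the line $\zeta$ stays almost horizontal.} By \eqref{eq:square}, $|A(\dot c,\dot c)|^2=O(|s|^{2r-1})$ at $\zeta(s)$. Since $A(\dot c,\dot c)$ is smooth in $s$, it is $O(|s|^r)$. Let $u(s)=z-P_{\zeta(s)}z$ be the vertical part of $z$. The horizontal part $Pz$ equals $J^+\dot c$, so
\begin{equation}\label{eq:gronwall}
u'=-(D_zP)z=-A(\dot c,\dot c)+O(|u|),\qquad u(0)=0 .
\end{equation}
Gronwall's inequality gives $u(s)=O(|s|^{r+1})$.

\emph{Step 2: $JJ^T$ is almost constant.} The Christoffel symbols at $c(s)$ are $O(s^{2r+2})$, so $J'(s)=B(z,\cdot)+O(s^{2r+2})$. As $2r\ge r+1$,
\[
J'J^+=\beta(\dot c,\cdot)+B(u,J^+\cdot)+O(s^{2r+2})=O(|s|^{r+1}).
\]
Since $J^+=J^T(JJ^T)^{-1}$, the same bound holds for $J'J^T$ and hence for $(JJ^T)'$. Therefore $J^+(s)=J(s)^T(J_0J_0^T)^{-1}+O(|s|^{r+1})$.

\emph{Step 3: differentiating a second step.} By Lemma \ref{lem:defect}(b),
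\[
\phi\bigl(\zeta(s)+J^+(s)v\bigr)=\exp_{c(s)}v+O\bigl(|(s,v)|^{2r+2}\bigr).
\]
The remainder is smooth, so we may differentiate in $v$ at the cost of one order. We then put $v=(t-s)\dot c(s)$, for which the argument of $\phi$ is $\zeta(t)-(t-s)u(s)$. Using Steps 1 and 2 on the left and $\dot c=\dot\gamma+O(|s|^{2r+1})$ on the right, we find
\[
J(t)J(s)^T(J_0J_0^T)^{-1}+O(|s|^{r+1})=\Lambda(t,s)+O\bigl(|(s,t)|^{2r+1}\bigr).
\]
Both remainders are smooth, and neither Taylor series contains a monomial $t^is^j$ with $i,j\le r$. Comparing coefficients gives the factorisation, and with it the rank bound. Finally, a product of two positive semidefinite matrices has non-negative trace.
\end{proof}

The upper bound starts from the parallel transport map of Terng and Thorbergsson \cite{tt}, a Riemannian submersion from a Hilbert space of paths onto $\sG$. We restrict it to polynomial paths. Orthogonality then doubles the order, as it does in Gaussian quadrature and in Magnus integrators \cite{iserles}.

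\begin{lemma}\label{lem:legendre}
For every $r\ge0$, the model $\sG/\sH$ has a parametrisation of order $2r+2$ with $(r+1)\dim\sG$ parameters.
\end{lemma}

\begin{proof}
Realise $\sG$ as a group of orthogonal matrices with Lie algebra $\fg$, and let $\pi\colon\sG\to\sG/\sH$ be the quotient map. By homogeneity we may take $p=\pi(I)$. For a smooth path $u\colon[0,1]\to\fg$, let $F_u$ solve $F_u'=F_uu$ with $F_u(0)=I$, and put $\Phi(u)=\pi(F_u(1))$. Our parametrisation $\phi$ is the restriction of $\Phi$ to the space $\mathcal{V}$ of $\fg$-valued polynomials of degree at most $r$, with $\xi_0=0$. We identify $\mathcal{V}$ with $\bR^d$ by an $L^2$-orthonormal basis, and write $\Pi$ for the $L^2$-projection onto $\mathcal{V}$.

\emph{Step 1: exact steps for $\Phi$.} Put $\pi_u(Z)=d\pi(ZF_u(1))$ for $Z\in\fg$. Variation of constants gives
\begin{equation}\label{eq:dPhi}
d\Phi_u(w)=\pi_u\int_0^1\Ad_{F_u(t)}w(t)\,dt .
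\end{equation}
For $Z\perp\ker\pi_u$ let $w_Z(t)=\Ad_{F_u(t)^{-1}}Z$. Differentiation shows that $F_{u+w_Z}(t)=e^{tZ}F_u(t)$. The curve $s\mapsto e^{sZ}F_u(1)$ is a geodesic of $\sG$ that starts orthogonally to a fibre of $\pi$, so it projects to a geodesic. Hence
\begin{equation}\label{eq:exact}
d\Phi_u(w_Z)=\pi_uZ,\qquad\Phi(u+w_Z)=\exp_{\Phi(u)}(\pi_uZ).
\end{equation}
By \eqref{eq:dPhi}, the adjoint $J_u^T$ maps a tangent vector $v$ to $\Pi w_Z$ with $Z=\pi_u^Tv$. At $u=0$ we have $J_uJ_u^T=I$. For small $u\in\mathcal{V}$, the map $\phi$ is therefore proper, and
\begin{equation}\label{eq:lift}
J_u^+v=\Pi w_Z\quad\text{for some }Z\perp\ker\pi_u\text{ with }|Z|=O(|v|).
\end{equation}

\emph{Step 2: the iterates vary slowly in $t$.} Call a family of paths $u$, depending on $\rho$, \emph{slow} if $\|u^{(j)}\|_\infty=O(\rho^{j+1})$ for every $j\ge0$. If $u$ is slow, repeated differentiation of $F_u'=F_uu$ gives $\|F_u^{(j)}\|_\infty=O(\rho^j)$. The same bounds follow for $\Ad_{F_u}$ and its inverse. Thus $w_Z$ is slow whenever $|Z|=O(\rho)$.

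If $w$ is slow, then so is $\Pi w$. Indeed, for $j\le r$ the path $w$ is within $O(\rho^{j+1})$ of a polynomial of degree less than $j$. This polynomial is fixed by $\Pi$ and annihilated by the $j$-th derivative, and $w\mapsto(\Pi w)^{(j)}$ is bounded in the supremum norm. For $j>r$ there is nothing to prove. By \eqref{eq:lift} and induction on $N$, the elements of $\Xi_N(\rho)$ are uniformly slow.

\emph{Step 3: the defect.} Let $u\in\Xi_N(\rho)$ and $|v|\le\rho$, take $Z$ as in \eqref{eq:lift}, and put $e=w_Z-\Pi w_Z$. Taylor's theorem gives $\|e\|_\infty=O(\rho^{r+2})$. Moreover $\int_0^1t^je(t)\,dt=0$ for $j\le r$. For any slow $\hat u$, the function $\Ad_{F_{\hat u}}$ is within $O(\rho^{r+1})$ of a polynomial of degree at most $r$. So \eqref{eq:dPhi} gives
\[
d\Phi_{\hat u}(e)=O(\rho^{2r+3}).
\]
Taking $\hat u=u$ shows that $\pi_uZ-v=d\Phi_u(e)=O(\rho^{2r+3})$. Integrating along the slow paths $\hat u=u+\Pi w_Z+\tau e$, $0\le\tau\le1$, shows that $\phi(u+J_u^+v)$ is within $O(\rho^{2r+3})$ of $\Phi(u+w_Z)$. By \eqref{eq:exact}, $\delta(u,v)=O(\rho^{2r+3})$, and Lemma \ref{lem:defect} applies.
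\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:higher}]
We have $2r+1\le k\le2r+2$, so Lemma \ref{lem:legendre} gives the upper bound. For the lower bound we may assume $r\ge1$. Choose $\gamma$ so that its Jacobi operator has rank $\nu$. On a locally symmetric space this operator is constant in a parallel frame, and we take the frame to diagonalise it. By the Jacobi equation, $\Lambda(t,s)$ is diagonal, and an eigenvalue $\omega^2$ contributes the entry
\[
\frac{\sin\omega(t-s)}{\omega(t-s)}=\frac12\int_{-1}^1e^{\mathrm{i}\omega\tau t}\,\overline{e^{\mathrm{i}\omega\tau s}}\,d\tau .
\]
Its coefficients of $t^is^j$ for $0\le i,j\le r$ form the Gram matrix of the functions $(\mathrm{i}\omega\tau)^j/j!$ in $L^2([-1,1],d\tau/2)$. This matrix has rank $r+1$ if $\omega\ne0$ and rank one if $\omega=0$. Hence $(\Lambda_{ij})_{0\le i,j\le r}$ has rank $n+r\nu$, and Lemma \ref{lem:factor} gives $d\ge n+r\nu$.
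\end{proof}

\subsubsection*{Example 2}

Let $\cM$ be the simplex of strictly positive distributions on $n+1\ge3$ outcomes, with the Fisher--Rao metric. The map $q\mapsto2\sqrt q$ identifies it with part of a sphere of radius two. So $\nu=n-1$, we may take $\sG=\mathrm{SO}(n+1)$, and
\[
n+(n-1)\Bigl\lfloor\frac{k-1}2\Bigr\rfloor\ \le\ d_k\ \le\ \frac{n(n+1)}2\Bigl\lfloor\frac{k+1}2\Bigr\rfloor .
\]
For $k=3$, Theorem \ref{thm:third} says more. Here $4\kappa(X,Y)=|X|^2|Y|^2-g(X,Y)^2$, so $\ell$ is the least $m$ for which there is an identity
\[
|X|^2|Y|^2=g(X,Y)^2+\omega_1(X,Y)^2+\dots+\omega_m(X,Y)^2 .
\]
By Hurwitz's theorem \cite{hurwitz}, $|X|^2|Y|^2$ is a sum of $n$ squares of bilinear forms only if $n\in\{1,2,4,8\}$. For $n=2,4,8$ the imaginary components of the product $\overline XY$ of complex numbers, quaternions or octonions give $m=n-1$. The bound $d_3\ge2n-1$ is therefore attained exactly when there are three, five or nine outcomes. For three outcomes, \eqref{eq:construction} becomes
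\[
\phi(x_1,x_2,y)=\exp_p\Bigl(x_1-\frac{yx_2}{\sqrt{12}},\ x_2+\frac{yx_1}{\sqrt{12}}\Bigr).
\]

\subsubsection*{Example 3}

Positive curvature alone does not make all orders attainable. For $r\ge2$ consider, near $p=(0,0)$, the metric
\begin{equation}\label{eq:surface}
g=\bigl(\cos y+x^{2r-2}y^2\bigr)^2dx^2+dy^2 .
\end{equation}
Its curvature at $p$ equals one. Lemmas \ref{lem:factor} and \ref{lem:legendre} give $d_{2r}\le3r$ and $d_{2r+1}=\infty$, so the best order on this model is exactly $2r$. The calculation is in Appendix \ref{app:surface}.

\section{Practical considerations for the choice of parametrisation}

Definition \ref{def:order} involves one initial parameter, changing objectives and the MP inverse. We now examine each of these choices.

\subsubsection*{Accuracy at every parameter}

During a long run the iterates leave the vicinity of $\xi_0$, so one would like each single step to be accurate wherever it starts. We say that $\phi$ has \emph{uniform order $k$} on a non-empty open set $\mathcal{U}\subset\Xi$ if, at every $\xi\in\mathcal{U}$, it is proper and $\delta(\xi,v)=O(|v|^{k+1})$. In this language, \cite[Theorem 1]{oma} says that proper parametrisations have uniform order one. There are only two ways to do better: uniform order two, and exact agreement.

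\begin{proposition}\label{prop:uniform}
If $\phi$ has uniform order three on $\mathcal{U}$, then $\phi(\xi+J_\xi^+v)=\exp_{\phi(\xi)}v$ whenever the segment from $\xi$ to $\xi+J_\xi^+v$ lies in $\mathcal{U}$. Consequently, uniform order three is impossible on a non-flat locally symmetric model, and on a model with a plane of negative curvature at every point.
\end{proposition}

\begin{proof}
On $\mathcal{U}$ we have $\beta=0$ and $C=0$. Hence $E=0$, and $A$ is skew by \eqref{eq:square}. Let $z=J_\xi^+v$ and $c(s)=\phi(\xi+sz)$. Equation \eqref{eq:gronwall} becomes $u'=O(|u|)$ with $u(0)=0$, so $z$ is horizontal along the whole segment. Then $\nabla_s\dot c=B(z,z)=\beta(\dot c,\dot c)=0$, and $c$ is a geodesic. By Lemma \ref{lem:defect}, $\phi$ has every order at each point of $\mathcal{U}$. Theorems \ref{thm:third} and \ref{thm:higher} exclude this on the stated models.
\end{proof}

This settles the uniform order on the simplex. For $d=n$ we have $A=0$, so uniform order two would force $R=0$ by \eqref{eq:curv}. For $d=n+1$ take $\phi(\xi)=\bigl((\xi^i)^2/|\xi|^2\bigr)_i$ on the positive orthant, which corresponds to radial projection onto the sphere. A step $v$ follows the correct great circle through the angle $\arctan(|v|/2)$ instead of $|v|/2$, so $\phi$ has uniform order two. By Proposition \ref{prop:uniform}, no number of parameters gives uniform order three.

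\subsubsection*{A fixed objective}

With a fixed objective, consecutive steps are almost parallel. This delays the obstruction in Theorem \ref{thm:third} by at most one power of $\eta$.

\begin{proposition}
Suppose that $\dist(\phi(\xi_j),p_j)=O(\eta^5)$ for $j=1,2$ whenever $\cL_1=\cL_2$. Then $\phi$ has order three at $\xi_0$, and hence $d\ge n+\ell$.
\end{proposition}

\begin{proof}
The first step shows that $\phi$ is proper and that $\delta_2,\delta_3,\delta_4$ vanish at $\xi_0$. In coordinates, the two steps are $v_1=\eta X$ and $v_2=\eta X+\eta^2W+O(\eta^3)$. For $X\ne0$, every $W$ occurs for a suitable Hessian of the objective. By \eqref{eq:taylor},
\[
\delta(\xi_1,v_2)=\tfrac12\eta^3E(X;X,X)+\eta^4\bigl(E(X;X,W)+f(X)\bigr)+O(\eta^5),
\]
where $f(X)$ does not depend on $W$. This defect is $O(\eta^5)$ by assumption, so $E(X;X,W)=0$ for all $X,W$. A trilinear map that is skew in its first two arguments and symmetric in its last two is zero. Thus \eqref{eq:three} holds.
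\end{proof}

\subsubsection*{Other generalised inverses}

The results of \cite{oma} on the model hold for any matrix $G^-$ with $GG^-G=G$. At higher order this choice matters.

\begin{proposition}\label{prop:other}
For every model, every non-singular point and every $k$, there are a local parametrisation and a smooth symmetric generalised inverse $G^-(\xi)$ such that, for all $\xi$ and $\cL$,
\[
\dist\Bigl(\phi\bigl(\xi-\eta G^-(\xi)\nabla_\xi\cL\bigr),\ \exp_{\phi(\xi)}(-\eta\grad\cL)\Bigr)=O(\eta^{k+1}).
\]
\end{proposition}

The proof is in Appendix \ref{app:other}. It builds the Taylor coefficients of the exponential map into $G^-$, so it offers no computational shortcut. It does show that the barriers come from the least norm property of the MP inverse, which produces the square in \eqref{eq:square}.

\section{Conclusion}

We have studied how far the first order invariance of the natural gradient method in overparametrised systems can be improved by the choice of parametrisation. Third order costs exactly one redundant parameter for each square in a shortest representation of the sectional curvature form. Under negative scalar curvature the third order error cannot even be made small. On non-flat symmetric models of non-negative curvature, such as the simplex, order $k$ costs $\Theta(k)$ parameters. Third order at all parameters of an open set already forces exact agreement with the geodesic method.

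The orders considered here are asymptotic in the step size, and the constructions are local. Two questions remain open. For the simplex we have not determined the constant in the linear growth of $d_k$. For the Gaussian model with the Fisher--Rao metric, the best uniform order is one or two, and we do not know which.

\appendix

\section{Appendix}

\subsection{On the role of the Moore--Penrose inverse}\label{app:other}

\begin{proof}[Proof of Proposition \ref{prop:other}]
Work in a chart of $\cM$. The parameter is $\xi=(x,y)$ with $x\in\bR^n$. The vector $y$ has entries $y_{i,\alpha,1},\dots,y_{i,\alpha,q}$ for each $i\le n$ and each tuple $\alpha\in\{1,\dots,n\}^q$ with $2\le q\le k$. Put
\[
\phi(x,y)=x+Q(y),\qquad Q^i(y)=\sum_\alpha\prod_{j}y_{i,\alpha,j}.
\]
For coefficients $c_{i,\alpha}$ to be chosen, define a linear map $b$ by $(bv)_{i,\alpha,1}=c_{i,\alpha}v^{\alpha_1}$ and $(bv)_{i,\alpha,j}=v^{\alpha_j}$ for $j\ge2$. Let $Hv=(v-dQ_y(bv),\,bv)$. Then $JH=I$ and
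\[
\phi(\xi+Hv)=\phi(\xi)+v+\bigl[Q(y+bv)-Q(y)-dQ_y(bv)\bigr].
\]
The bracket contains only terms of degree $2,\dots,k$ in $v$. In its $i$-th component, the part of degree $q$ is $\sum_\alpha c_{i,\alpha}v^{\alpha_1}\cdots v^{\alpha_q}$, summed over tuples of length $q$, plus terms whose coefficients are polynomials in $y$ and in the $c_{i,\alpha'}$ with longer $\alpha'$. Proceeding from $q=k$ down to $q=2$, we can therefore choose the $c_{i,\alpha}$ as smooth functions of $\xi$ such that
\[
\phi(\xi+Hv)=\exp_{\phi(\xi)}v+O(|v|^{k+1}).
\]
Finally, let $G^-=Hg^{-1}H^T$. From $G=J^TgJ$, $\nabla_\xi\cL=J^Tg\grad\cL$ and $JH=I$ we obtain $GG^-G=G$ and $G^-\nabla_\xi\cL=H\grad\cL$.
\end{proof}

\subsection{Example calculation of a maximal order}\label{app:surface}

We verify the claims of Example 3. The metric \eqref{eq:surface} differs from the round metric $\cos^2y\,dx^2+dy^2$ by $O(|(x,y)|^{2r})$. The Christoffel symbols then differ by $O(|(x,y)|^{2r-1})$. For base points and vectors of size $O(\rho)$, the two exponential maps thus differ by $O(\rho^{2r+1})$. The lift $J^+$ does not depend on the metric of the model. By Lemma \ref{lem:defect}(b), a parametrisation of order $2r$ for the round metric therefore has order $2r$ for \eqref{eq:surface}. Lemma \ref{lem:legendre}, with $\sG=\mathrm{SO}(3)$ and $r-1$ in place of $r$, gives $d_{2r}\le3r$.

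The curve $\gamma(t)=(t,0)$ is a unit speed geodesic, and the curvature along it is $1-2t^{2r-2}$. Hence $\Lambda(t,s)=\operatorname{diag}\bigl(1,\,f(t,s)/(t-s)\bigr)$, where
\[
\partial_t^2f+(1-2t^{2r-2})f=0,\qquad f(s,s)=0,\qquad\partial_tf(s,s)=1 .
\]
Variation of constants gives
\[
f(t,s)=\sin(t-s)+2\int_s^t\sin(t-\tau)\,\tau^{2r-2}f(\tau,s)\,d\tau .
\]
Substituting $\tau=\theta t+(1-\theta)s$ and omitting terms of degree greater than $2r$, we get
\begin{align*}
\frac{f(t,s)}{t-s}&=\frac{\sin(t-s)}{t-s}+2(t-s)^2\int_0^1\theta(1-\theta)\bigl(\theta t+(1-\theta)s\bigr)^{2r-2}d\theta\\
&=\frac{\sin(t-s)}{t-s}+\frac{2\,(2r-2)!}{(2r+1)!}\,(t-s)^2\sum_{i+j=2r-2}(i+1)(j+1)\,t^is^j .
\end{align*}
The coefficient of $t^rs^r$ in $(t-s)^2$ times the last sum is $2(r^2-1)-2r^2=-2$. Therefore
\[
\tr\Lambda_{rr}=\frac1{2r+1}\left(\frac1{(r!)^2}-\frac2{r(2r-1)}\right)<0,
\]
since $2(r!)^2\ge2r^2>r(2r-1)$. By Lemma \ref{lem:factor}, no parametrisation has order $2r+1$ at $p$.

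\end{document}
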